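\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\Sys}{\mathcal S}
\newcommand{\Dio}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\sib}{\mathrm{sib}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\halt}{\mathsf{halt}}
\newcommand{\Lf}{\mathsf L}
\newcommand{\Rt}{\mathsf R}

\begin{document}

\title{Identifiability of Kernel Structural Equation Models\\ is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
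\maketitle

\begin{abstract}
Kernel anchor regression describes nonlinear causal effects by a linear structural equation model (SEM) in feature space, with an operator on each edge. A basic question is which of these operators the data determine. For scalar linear models and for fully nonparametric models, an algorithm answers the corresponding question from the causal graph. We prove that no such algorithm exists for kernel SEMs. From any Turing machine we build a finite acyclic graph with a distinguished effect. The effect is generically identified if the machine halts, and generically unidentified otherwise. With finitely many features, it is undecidable whether some choice of feature dimensions identifies an effect, and the dimensions required have no computable bound. The same holds for anchor models with categorical treatments and pairwise interactions. In contrast, when only one terminal outcome is confounded with its own causes, we give a necessary and sufficient graphical criterion that can be checked in linear time.
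\end{abstract}

\section{Introduction}\label{sec:intro}

A causal effect can be estimated from observational data only if the distribution of the data determines it. For the two classical model classes, this can be decided from the causal graph. In nonparametric models a complete algorithm runs in polynomial time, and every failure is explained by a subgraph called a hedge \citep{sp06,hv06}. In linear models with scalar variables, generic identifiability can be decided in polynomial space \citep{dorfler24}.

Kernel methods offer a class between these two. Each variable is mapped to a feature space, and the causal relations are taken to be linear there. This keeps the algebra of instrumental variable (IV) regression while allowing nonlinear effects \citep{singh19,meunier24}. \citet{shixu22} use this idea to extend anchor regression \citep{roth21}. They write down an SEM whose coefficients are operators, and give four sufficient conditions under which their estimator recovers the causal operator in a graph with four vertices. Their model makes sense on any graph. This raises the question studied here: \emph{given the graph, which operators of a kernel SEM are identifiable?}

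We show that no algorithm answers this question, and we give a complete answer for a class of graphs that contains the usual IV and anchor graphs.
\begin{itemize}
\item If only one terminal outcome is confounded with its own parents, generic identifiability is equivalent to a reachability condition (Theorem~\ref{thm:one}).
\item With several such outcomes, generic identifiability of a given effect is undecidable (Theorem~\ref{thm:halt}). This is our main result. It holds for real variables with a positive continuous density, on acyclic graphs with no directed path of length two.
\item With finitely many features, the dimensions at which an effect is identifiable can encode any Diophantine system (Theorem~\ref{thm:dio}).
\item In the anchor graph itself, with a single real outcome, it is undecidable whether a model with pairwise interactions is identified for any categorical design (Theorem~\ref{thm:anchor}).
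\end{itemize}

Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:model} defines the model and shows how to turn operator equations into graphs. The identifiability results are stated in Section~\ref{sec:analysis} and applied to anchor models in Section~\ref{sec:anchor}. Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Background}\label{sec:background}

An acyclic mixed graph $G$ has a finite vertex set $V$, directed edges $p\to v$ that form no directed cycle, and bidirected edges $s\leftrightarrow t$ that stand for hidden confounding. We write $\pa(v)$ for the parents of $v$ and $\sib(v)$ for its bidirected neighbours. A \emph{bow} into $v$ is a pair of edges $p\to v$ and $p\leftrightarrow v$.

\subsection*{From Instrumental Variables to Mixed Graphs}

The IV graph consists of $Z\to X\to Y$ and $X\leftrightarrow Y$. The anchor graph adds $Z\to Y$. For scalar linear SEMs on general graphs, the absence of bows implies generic identifiability \citep{bp02}. Wider sufficient conditions include those of \citet{bp06} and the half-trek criterion \citep{fdd12}. Algebraic algorithms go back to \citet{gss10}. Recent work gives faster symbolic methods \citep{hms26} and a complete graphical criterion for tree-shaped models \citep{tree27}.

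The closest earlier work is \citet{dorfler24}. Besides the polynomial-space algorithm, they prove that identifiability at a \emph{given numerical covariance matrix} is hard for the universal theory of the reals. We borrow from them the use of two-layer graphs in which missing bidirected edges encode equations. They store the hard instance in the entries of the covariance matrix. In our setting the parameters are generic, so the graph alone must store it.

\subsection*{Kernel-based Methods}

The reproducing kernel Hilbert space (RKHS) of a universal kernel is dense in $L^2$. After centring and whitening, the features of a variable therefore span all of its square-integrable functions with mean zero. Operators between these spaces are the standard language of nonparametric IV regression \citep{np03,dffr11}. There, identification amounts to injectivity of one operator, a property known to be generic in a suitable sense \citep{andrews17}. SEMs with operator coefficients also appear in the analysis of functional data \citep{leeli22}.

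\subsection*{Undecidable Problems}

We use three classical facts. No algorithm decides whether a Turing machine halts on a blank tape. Every recursively enumerable set of positive integers is a projection of the set of positive integer solutions of a polynomial equation, so solvability of such equations is undecidable \citep{mat93}. The first-order theory of the real numbers is decidable \citep{tarski51}. Related undecidability results concern conditional independence implication \citep{li23} and the representation of matroids by subspaces of unspecified dimension \citep{ky22}. Our proofs do not use them.

\section{Kernel Structural Equation Models}\label{sec:model}

Each vertex $v$ carries a variable $X_v$ with centred features $\psi_v(X_v)$, indexed by a real Hilbert space $\HH_v$. The model is
\begin{equation}\label{eq:sem}
\psi_v(X_v)=\sum_{p\in\pa(v)}B_{vp}\,\psi_p(X_p)+\epsilon_v,\qquad v\in V,
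\end{equation}
where $B_{vp}:\HH_p\to\HH_v$ is the causal operator of the edge $p\to v$. We set $B_{vp}=0$ when this edge is absent. Noises are uncorrelated unless they are joined by a bidirected edge. In terms of the block covariance operators $\Sigma$ of the features and $\Omega$ of the noises, the model says
\begin{equation}\label{eq:zero}
\Omega=(I-B)\Sigma(I-B)^*,\qquad \Omega_{st}=0\quad\text{whenever } s\ne t \text{ and } s\not\leftrightarrow t .
\end{equation}

\begin{remark}
\citet{shixu22} state their model with independent noises, but their argument uses only covariances. With a characteristic kernel, independence leaves only degenerate models. Indeed, suppose $\psi(X)=S+\epsilon$ with $S$ and $\epsilon$ independent, and take two independent copies of each. Almost surely $S_i+\epsilon_j=\psi(x_{ij})$ for some points $x_{ij}$, so $\psi(x_{11})+\psi(x_{22})=\psi(x_{12})+\psi(x_{21})$. This forces $x_{11}\in\{x_{12},x_{21}\}$. Hence $\epsilon_1=\epsilon_2$ or $S_1=S_2$ almost surely, and one of $S,\epsilon$ is constant. We therefore use \eqref{eq:zero}.
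\end{remark}

\subsection{Parameter Spaces}

\paragraph{Full features.}
The variables have a strictly positive continuous density $\rho$ on $[0,1]^V$ with uniform marginals. Every $\HH_v$ is the space $L^2_0[0,1]$ of square-integrable functions with mean zero. Equation \eqref{eq:sem} is read as
\[
f(X_v)=\sum_{p\in\pa(v)}(B_{vp}^*f)(X_p)+\epsilon_v(f),\qquad f\in\HH_v ,
\]
and $\langle f,\Sigma_{st}g\rangle=\Ex[f(X_s)g(X_t)]$. Let $\CC$ be the Banach space of integral operators whose kernels are continuous and integrate to zero in each argument, with the supremum norm of the kernel. Then $\Sigma_{ss}=I$, and $\Sigma_{st}\in\CC$ for $s\neq t$.

The parameter space $\Theta(G)$ consists of the pairs $(\rho,B)$ with all $B_{vp}\in\CC$ that satisfy \eqref{eq:zero}, under the topology of uniform convergence. It is homeomorphic to a nonempty open subset of a Banach space (Lemma~\ref{lem:coord}). A property is \emph{generic} if it holds on a countable intersection of dense open sets.

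\paragraph{Finitely many features.}
Here $\HH_v=\R^{d_v}$ for a vector $d=(d_v)_{v\in V}$ of positive integers. The parameters are the pairs $(B,\Omega)$ with the prescribed zero blocks and $\Omega$ positive definite. A property is \emph{generic} if it holds Lebesgue almost everywhere. With Gaussian noise this is the usual linear SEM with vector-valued vertices.

\begin{definition}
Fix a parameter in either space. A coefficient array $B'$ of the same form as $B$ is \emph{compatible} if $(I-B')\Sigma(I-B')^*$ has the zero blocks required in \eqref{eq:zero}. The effect $B_{YX}$ is \emph{identified} if $B'_{YX}=B_{YX}$ for every compatible $B'$. The graph is \emph{generically identifiable} if generically all of its effects are identified.
\end{definition}

With full features, $B'$ is compatible exactly when $(\rho,B')\in\Theta(G)$. The definition thus concerns identification from the entire observed law.

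\subsection{Equation Stage}

Our reductions have two stages. The first writes a computation as a system of operator equations of the following kind.

\begin{definition}
A \emph{two-sided system} $\Sys$ has disjoint finite sets $P$ and $Q$, and finitely many unknown operators $M_i:\HH_{p(i)}\to\HH_{q(i)}$ with $p(i)\in P$ and $q(i)\in Q$. We call $(q(i),p(i))$ the type of $M_i$. The system has finitely many equations, each given by a nonempty set $J$ of unknowns and a \emph{pivot} $c$:
\begin{align*}
\text{right equation:}\quad&\textstyle\sum_{i\in J}M_i\,\Omega_{p(i)c}=0, && c\in P,\ \text{the } q(i)\text{ equal, the }p(i)\text{ distinct};\\
\text{left equation:}\quad&\textstyle\sum_{i\in J}\Omega_{q(i)c}^*\,M_i=0, && c\in Q,\ \text{the } p(i)\text{ equal, the }q(i)\text{ distinct}.
\end{align*}
\end{definition}

Put $R_{sc}=-\Omega_{sc}\Omega_{cc}^{-1}$. If the $p(i)$ are distinct and differ from $c$, then $M=\sum_iM_iR_{p(i)c}$ is a right equation with pivot $c$. In the same way, $M=\sum_iR_{q(i)c}^*M_i$ is a left equation.

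\subsection{Graph Stage}

The second stage turns $\Sys$ into a graph $G(\Sys)$ on $P\cup Q\cup U\cup W$. The vertices in $P\cup Q$ are treatments, and those in $U\cup W$ are outcomes.

The set $U$ has a vertex $u_i$ for each unknown, with $J_{u_i}=\{i\}$. It also has a vertex $u$ for each right equation, with $J_u$ the set of unknowns in that equation. The set $W$ is defined in the same way from the unknowns and the left equations. Write $q(u)$ for the common value of $q(i)$ on $J_u$, and $p(w)$ for the common value of $p(i)$ on $J_w$.

The directed edges are $p(i)\to u$ for $i\in J_u$, and $q(i)\to w$ for $i\in J_w$. Every pair of distinct vertices is joined by a bidirected edge, except for the following pairs:
\begin{itemize}
\item[(a)] $\{p,q\}$ with $p\in P$ and $q\in Q$;
\item[(b)] $\{u,q\}$ with $u\in U$, $q\in Q\setminus\{q(u)\}$, and $\{w,p\}$ with $w\in W$, $p\in P\setminus\{p(w)\}$;
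\item[(c)] $\{u,w\}$ with $u\in U$, $w\in W$ and $J_u\cap J_w\ne\emptyset$;
\item[(d)] the vertex of an equation together with the pivot of that equation.
\end{itemize}
Solutions of $\Sys$ always yield compatible coefficients on $G(\Sys)$. The converse uses the following condition.

\begin{condition}\label{cond:onto}
Linear subspaces $D_s\subseteq\HH_s$ are given such that (i) $\Omega_{st}D_t\subseteq D_s$ for $s,t\in P\cup Q$, and (ii) $\Omega_{q(u)u}D_u=D_{q(u)}$ for $u\in U$ and $\Omega_{p(w)w}D_w=D_{p(w)}$ for $w\in W$.
\end{condition}

\begin{proposition}[Equivalence]\label{prop:equiv}
Fix a parameter on $G(\Sys)$. Write a candidate array as $B'=B-\Delta$, and put $K_{ui}=\Delta_{u,p(i)}$ for $i\in J_u$ and $L_{wi}=\Delta_{w,q(i)}^*$ for $i\in J_w$.
\begin{itemize}
\item[(i)] $B'$ is compatible if and only if
\begin{gather}
K_{ui}\Omega_{p(i)w}+\Omega_{q(i)u}^*L_{wi}=0\qquad\text{whenever } i\in J_u\cap J_w,\label{eq:link}\\
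\sum_{i\in J_u}K_{ui}\Omega_{p(i)c}=0,\qquad\qquad \sum_{i\in J_w}\Omega_{q(i)c}^*L_{wi}=0,\label{eq:check}
\end{gather}
where in \eqref{eq:check} the vertices $u$ and $w$ range over the equations and $c$ is the pivot.
\item[(ii)] If $(M_i)$ solves $\Sys$, then $K_{ui}=\Omega_{q(i)u}^*M_i$ and $L_{wi}=-M_i\Omega_{p(i)w}$ solve \eqref{eq:link}--\eqref{eq:check}.
\item[(iii)] Under Condition~\ref{cond:onto}, every bounded solution of \eqref{eq:link}--\eqref{eq:check} determines bilinear forms $m_i$ on $D_{q(i)}\times D_{p(i)}$ such that
\begin{equation}\label{eq:forms}
\langle f,K_{ui}y\rangle=m_i(\Omega_{q(i)u}f,y),\qquad \langle x,L_{wi}g\rangle=-m_i(x,\Omega_{p(i)w}g)
\end{equation}
for $f\in D_u$, $g\in D_w$, $x\in D_{q(i)}$ and $y\in D_{p(i)}$. These forms solve $\Sys$: each right equation gives $\sum_{i\in J}m_i(x,\Omega_{p(i)c}y)=0$, and each left equation gives $\sum_{i\in J}m_i(\Omega_{q(i)c}x,y)=0$.
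\end{itemize}
\end{proposition}

\section{Analysis of Identifiability}\label{sec:analysis}

\subsection{One confounded outcome}

We begin with full features and a vertex $Y$ that has no children. Call a vertex $v\ne Y$ \emph{excluded} if no edge joins it to $Y$, and \emph{endogenous} if $v\in\pa(Y)\cap\sib(Y)$. For $v,c\ne Y$, write $v\Rightarrow c$ if
\[
v\to c\ \text{ and }\ v\notin\pa(Y),\qquad\text{or}\qquad v\leftrightarrow c\ \text{ and }\ v\notin\sib(Y).
\]

\begin{theorem}\label{thm:one}
Consider full features. Suppose that $Y$ has no children and that $G-Y$ is generically identifiable. Then $G$ is generically identifiable if and only if every endogenous vertex can be reached from an excluded vertex along $\Rightarrow$.
\end{theorem}

By induction, every graph without bows is generically identifiable. If all bows of $G$ point into a childless vertex $Y$, Theorem~\ref{thm:one} is therefore a complete test, and it takes one graph search. The IV graph passes. The anchor graph fails, and it passes once $X\leftrightarrow Y$ is removed. These are graphical counterparts of the valid-instrument and no-confounder cases of \citet{shixu22}. In contrast to the scalar criteria \citep{bp06,fdd12}, the paths need not be disjoint. One continuous instrument can serve any number of treatments.

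\subsection{Several confounded outcomes}

\begin{theorem}\label{thm:halt}
Consider full features. From a Turing machine one can compute an acyclic mixed graph $G$ with no directed path of length two, a vertex $Y$ with a single parent $X$, and an edge $Y\leftrightarrow q$, with the following properties.
\begin{itemize}
\item[(i)] If the machine halts on a blank tape, then $B_{YX}$ is generically identified.
\item[(ii)] Otherwise, at every parameter with $\Omega_{Yq}\neq0$, the compatible values of $B_{YX}$ contain a line.
\end{itemize}
Consequently, generic identifiability of a causal effect in a kernel SEM is undecidable.
\end{theorem}

The parameters in (ii) form a dense open set. The two cases are so far apart that undecidability does not rest on the topological notion of genericity. It is equally undecidable whether there is \emph{even one} parameter, with nonzero operators on all edges, at which the effect is identified.

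The proof rests on two observations. First, in infinite dimension a sum $\sum_aM_aR_a$ can determine each $M_a$ separately. A product of covariance operators then behaves like a stack of symbols, whose last factor can be read and removed. Second, when two outcomes have uncorrelated noises, \eqref{eq:link} ties an operator that is multiplied on the right to one that is multiplied on the left. This provides two stacks, which is enough to run a Turing machine. A run that halts shows that every compatible change of $B_{YX}$ is zero. A run that never halts sums to a nonzero compatible change. The sum converges because maximal correlations are smaller than one.

\begin{corollary}\label{cor:hedge}
The pairs $(G,\,X\to Y)$ for which $B_{YX}$ is not generically identified do not form a recursively enumerable set.
\end{corollary}

This follows because the machines that never halt are not recursively enumerable. Kernel SEMs therefore have no counterpart of the hedge. No mechanically checkable family of finite certificates accounts for all failures of identification.

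\subsection{Finitely many features}

For a fixed dimension vector the problem is decidable. The unidentified parameters form a semialgebraic set, and having empty interior is a first-order property. But the number of features is chosen by the analyst, who needs to know whether any choice will work.

A \emph{Diophantine system} $\Dio$ is a finite list of equations in positive integers $x_1,\dots,x_n$, each of the form
\[
x_i=1,\qquad x_i+x_j=x_k,\qquad\text{or}\qquad x_ix_j=x_k,
\]
with distinct indices. Every polynomial equation can be put in this form. One moves terms so that all coefficients are positive, names each subexpression, and copies variables by multiplying by one.

\begin{theorem}\label{thm:dio}
From a Diophantine system $\Dio$ one can compute an acyclic mixed graph with an edge $X\to Y$ and vertices $p_0,\dots,p_n$, with the following properties.
\begin{itemize}
\item[(i)] For every solution $x$ of $\Dio$, the graph is generically identifiable at some dimension vector with $d_X=d_Y=d_{p_0}=1$ and $d_{p_i}=x_i$ for $1\le i\le n$.
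\item[(ii)] If $(d_{p_i}/d_{p_0})_{1\le i\le n}$ is not a positive integer solution of $\Dio$, then generically the compatible values of $B_{YX}$ contain a line.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:dio}
(i) It is undecidable whether an effect is generically identified for some dimension vector. (ii) When such a vector exists, its smallest possible size is not bounded by any computable function of $|V|$. (iii) For every recursively enumerable set $A$ of positive integers there are a graph and an effect whose identifying dimension vectors satisfy $\{d_{p_1}:d_{p_0}=1\}=A$.
\end{corollary}

Parts (i) and (iii) follow from Matiyasevich's theorem. A computable bound in (ii) would reduce (i) to finitely many decidable cases. Parts (i) and (ii) remain true when $X$ and $Y$ are required to be scalar. In that case, failure of identification on our graphs means that every value of the effect, including zero, fits the data.

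\section{Application to Anchor Models}\label{sec:anchor}

The graphs above have many outcomes. We now show that the same obstruction occurs with one real outcome in the anchor graph, once the treatment and the anchor have several components.

Consider a factorial experiment with noncompliance. Factor $s$ has $d_s+1\ge2$ levels. The assigned levels $Z_s$ are independent and uniform, and the received levels are $X_s$. Let $\phi_s$ be a vector of $d_s$ functions of the level that are centred and orthonormal under the uniform law. A \emph{specification} consists of the set of factors, two lists $\mathcal L_1,\mathcal L_2$ of ordered pairs of factors, and a list $\mathcal L_3$ of unordered pairs of distinct factors. It defines the model
\begin{align}
\Ex[\phi_s(X_s)\mid Z]&=\sum_{t:\,(s,t)\in\mathcal L_1}E_{st}\,\phi_t(Z_t),\label{eq:first}\\
Y&=\sum_{(t,s)\in\mathcal L_2}\phi_t(Z_t)^\top F_{ts}\,\phi_s(X_s)+\sum_{\{s,t\}\in\mathcal L_3}\phi_s(Z_s)^\top N_{st}\,\phi_t(Z_t)+\epsilon,\label{eq:second}
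\end{align}
with $\Ex[\epsilon\mid Z]=0$. The noise $\epsilon$ may be confounded with $X$ in any way. The matrices $F_{ts}$ describe the causal effect of $X$ as modified by the anchor, and the $N_{st}$ are direct effects of the anchor. We say that $F$ is identified at a law of $(X,Y,Z)$ if all representations \eqref{eq:second} of that law have the same $F$.

\begin{theorem}\label{thm:anchor}
From a Diophantine system $\Dio$ one can compute a specification with the following properties.
\begin{itemize}
\item[(i)] If $\Dio$ has a solution, then for some numbers of levels $F$ is identified for almost every first stage $E$.
\item[(ii)] Otherwise, $F$ is unidentified for all numbers of levels and at every law in the model.
\end{itemize}
\end{theorem}

In a linear IV model with a given pattern of first-stage coefficients, matching treatments to excluded instruments decides whether identification is possible at all. Theorem~\ref{thm:anchor} shows that this order condition has no computable extension to categorical variables with pairwise interactions and unspecified numbers of levels.

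\section{Conclusion}\label{sec:conclusion}

Replacing the coefficients of a linear SEM by operators changes the identification problem from decidable to undecidable. A simple complete criterion survives when one terminal outcome is confounded with its causes. Any criterion for general graphs must be either incomplete or uncomputable.

Our results have two limits of scope. Theorems~\ref{thm:one} and~\ref{thm:halt} concern operators on $L^2$ with continuous kernels, and we have not treated the variant in which competing operators must be bounded in a prescribed RKHS norm. Theorem~\ref{thm:dio} lets the dimensions differ between vertices, and the case of one common unspecified dimension remains open. It would also be useful to find larger decidable classes, for example by bounding the number of confounded outcomes.

\clearpage
\appendix
\renewcommand\thelemma{A\arabic{lemma}}

\section{Proofs and derivations}

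With full features we use the orthonormal basis $e_j(x)=\sqrt2\cos(\pi jx)$, $j\ge1$, and write $f\otimes g$ for the operator $y\mapsto\langle g,y\rangle f$. An \emph{$N\times N$ matrix} is a linear combination of the $e_i\otimes e_j$ with $i,j\le N$. By the Stone--Weierstrass theorem followed by centring, such finite matrices are dense in $\CC$. The space $\CC$ is closed under adjoints and products. Its norm is submultiplicative and dominates the operator norm.

Let $\CC^G$ be the product of one copy of $\CC$ for each edge of $G$. Let $\mathcal R$ be the Banach space of continuous functions on $[0,1]^V$ whose marginals in at most two variables all vanish. To $(\rho,B)\in\Theta(G)$ we attach the coordinates
\[
\theta=\big((B_{vp})_{p\to v},\,(\Omega_{st})_{s\leftrightarrow t}\big)\in\CC^G,\qquad r=\rho-1-\sum_{\{s,t\}}(\rho_{st}-1)\in\mathcal R,
\]
where $\rho_{st}$ is the density of $(X_s,X_t)$ and each bidirected edge is counted once.

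\begin{lemma}\label{lem:coord}
The map $(\rho,B)\mapsto(\theta,r)$ is a homeomorphism onto an open subset of $\CC^G\times\mathcal R$ that contains zero. Each $\Omega_{vv}-I$ is a polynomial without constant term in the blocks of $\theta$ and their adjoints. If $v$ has no parents, then $\Omega_{vv}=I$.
\end{lemma}

\begin{proof}
The map is continuous, because $\Sigma_{st}$ has kernel $\rho_{st}-1$. By acyclicity, $(I-B)^{-1}$ is a polynomial in $B$. In $\Sigma=(I-B)^{-1}\Omega(I-B^*)^{-1}$, the block $\Sigma_{vv}$ is $\Omega_{vv}$ plus products that each contain a block of $\theta$. These products involve $\Omega_{ww}$ only for proper ancestors $w$ of $v$. So for every $\theta\in\CC^G$, the equations $\Sigma_{vv}=I$ determine the diagonal of $\Omega$ recursively, in the stated form.

The resulting $\Sigma_{st}$, $s\ne t$, lie in $\CC$ and depend continuously on $\theta$. The inverse map is given by $\rho=1+\sum_{\{s,t\}}\Sigma_{st}(x_s,x_t)+r$. The only remaining requirement is $\rho>0$, which is an open condition.
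\end{proof}

We use these polynomials to define $\Omega_{vv}$ on all of $\CC^G$. By the lemma, a property of $\theta$ that is generic in $\CC^G$ is generic in $\Theta(G)$.

\subsection{Proof of Proposition~\ref{prop:equiv}}

(i) Treatments have no parents, so their features equal their noises, and these noises do not depend on $B'$. The residuals of the outcomes under $B'$ are
\[
\epsilon_u'=\epsilon_u+\sum_{i\in J_u}K_{ui}\epsilon_{p(i)},\qquad \epsilon'_w=\epsilon_w+\sum_{i\in J_w}L_{wi}^*\epsilon_{q(i)} .
\]
Since $\Omega_{pq}=0$ for $p\in P$ and $q\in Q$, pairs of kinds (a) and (b) remain uncorrelated. For the same reason, the covariance of a pair of kind (c) has no quadratic term. It equals
\[
\sum_{j\in J_u}K_{uj}\Omega_{p(j)w}+\sum_{j\in J_w}\Omega_{q(j)u}^*L_{wj}.
\]
If $i\in J_u\cap J_w$, then $p(w)=p(i)$ and $q(u)=q(i)$. The $p(j)$ with $j\in J_u$ are distinct, and so are the $q(j)$ with $j\in J_w$. By (b), only the terms with $j=i$ survive. This gives \eqref{eq:link}. Pairs of kind (d) give \eqref{eq:check}.

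(ii) This follows by substitution.

(iii) Let $x\in D_{q(i)}$ and $y\in D_{p(i)}$. Choose $u,w$ with $i\in J_u\cap J_w$. Choose $f\in D_u$ and $g\in D_w$ with $\Omega_{q(i)u}f=x$ and $\Omega_{p(i)w}g=y$. By \eqref{eq:link},
\[
\langle f,K_{ui}y\rangle=-\langle x,L_{wi}g\rangle .
\]
The left side does not depend on $(w,g)$, and the right side does not depend on $(u,f)$. Their common value $m_i(x,y)$ is thus independent of all choices. It is linear in $y$ by the left side and in $x$ by the right side, and it satisfies \eqref{eq:forms}. Substituting \eqref{eq:forms} into \eqref{eq:check} gives the equations of $\Sys$. \qed

\subsection{Proof of Theorem~\ref{thm:one}}

In this proof, $B$, $\Omega$ and $\theta$ refer to the graph $G-Y$. In the coordinates of Lemma~\ref{lem:coord}, the marginalisation map $\Theta(G)\to\Theta(G-Y)$ is the restriction of a bounded linear surjection to an open set. It is therefore continuous and open, and it pulls generic properties back to generic properties. By hypothesis, we may assume that every compatible array agrees with the true one outside the row of $Y$.

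Change that row by $-\Delta$. The covariance of $\epsilon_v$ with the residual of $Y$ changes by the block $v$ of $\Omega(I-B^*)^{-1}\Delta^*$. Hence the change is supported on $\pa(Y)$ and compatible exactly when, for every $f\in\HH_Y$, the vector $y=(I-B^*)^{-1}\Delta^*f$ solves
\begin{align}
y_v-\sum_{c:\,v\to c}B_{cv}^*y_c&=0\qquad\text{for }v\notin\pa(Y),\label{eq:dir}\\
\Omega_{vv}y_v+\sum_{c:\,v\leftrightarrow c}\Omega_{vc}y_c&=0\qquad\text{for }v\notin\sib(Y).\label{eq:bi}
\end{align}
Excluded vertices carry both equations, endogenous vertices carry neither, and all other vertices carry one. An equation at $v$ involves only $v$ and vertices $c$ with $v\Rightarrow c$.

\paragraph{Square subsystems.}
Let $S$ be a set of vertices that are not endogenous, and choose one equation at each $v\in S$. The coefficient of $(y_v)_{v\in S}$ in these equations is $I+C(\theta)$, where $C$ is a polynomial with $C(0)=0$. This operator is invertible on an open set of $\theta$. The set is also dense. Indeed, when all blocks are $N\times N$ matrices, invertibility is the nonvanishing of a determinant, which is a polynomial equal to one at $\theta=0$. We may therefore assume that all of these finitely many operators are invertible.

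\paragraph{Necessity.}
Let $A$ be the set of vertices reachable from the excluded vertices, including the latter. Suppose that an endogenous vertex $b$ lies outside $A$. Set $y_b=e_1$, and set $y=0$ on $A$ and on the other endogenous vertices. All equations at vertices of $A$ hold. Each remaining vertex carries exactly one equation, so we can solve the square subsystem for the remaining components.

The components of $y$ are continuous, because operators in $\CC$ map into continuous functions. The vector $k=(I-B^*)y$ is nonzero, continuous and supported on $\pa(Y)$. Thus $\Delta_p=e_1\otimes k_p$ lies in $\CC$ and defines a nonzero compatible change. Identification fails generically.

\paragraph{Sufficiency.}
Fix an endogenous vertex $b$ and integers $j,n\ge1$. Let $\mathcal B$ be the set of $\theta$ for which \eqref{eq:dir}--\eqref{eq:bi} has a solution with $\|y\|\le n$ and $\langle y_b,e_j\rangle=1$. It is closed, by weak compactness of balls. We show that it has empty interior.

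Start from any $\theta$ whose blocks are $N\times N$ matrices, with $N\ge j$. Each $\Omega_{vv}-I$ is then also an $N\times N$ matrix. Choose a path $v_0\Rightarrow\dots\Rightarrow v_l=b$ of distinct vertices with $v_0$ excluded, and an edge that justifies each step. Put $g_i=e_{N+1}$ for $i<l$, and $g_l=e_j$. For each $i<l$, add $\eta\,g_i\otimes g_{i+1}$ to $B_{v_{i+1}v_i}^*$ if the step is directed, and to $\Omega_{v_iv_{i+1}}$ if it is bidirected. Adjust the adjoint blocks accordingly and leave the diagonal of $\Omega$ unchanged. Call the result $(B^\eta,\Omega^\eta)$, where $\eta>0$.

Let $y$ solve \eqref{eq:dir}--\eqref{eq:bi} for $(B^\eta,\Omega^\eta)$, and put $t_i=\langle y_{v_i},g_i\rangle$. Take the $e_{N+1}$-components of the equations along the path. At $v_0$, the equation that does not match the kind of the first step reads $t_0=0$. At $v_i$ with $i<l$, the equation that matches the outgoing step reads
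\[
t_i\pm\eta t_{i+1}+\eta\chi_i t_{i-1}=0,\qquad \chi_i\in\{0,1\},\quad\chi_0=0 .
\]
By induction, $\langle y_b,e_j\rangle=t_l=0$.

It remains to restore the normalisation $\Sigma_{vv}=I$. Let $\Sigma^\eta$ be the operator determined by $(B^\eta,\Omega^\eta)$. For small $\eta$, let $\Lambda$ be block diagonal with $\Lambda_v=(\Sigma^\eta_{vv})^{-1/2}$. Each $\Lambda_v-I$ is an $(N+1)\times(N+1)$ matrix of size $O(\eta)$. The pair $(\Lambda B^\eta\Lambda^{-1},\Lambda\Omega^\eta\Lambda)$ is normalised, and its coordinates $\theta^\eta$ tend to $\theta$. If $y$ solves the equations at $\theta^\eta$, then $\Lambda y$ solves them for $(B^\eta,\Omega^\eta)$. Hence $\langle y_b,\Lambda_be_j\rangle=0$, and $|\langle y_b,e_j\rangle|\le\|y\|\,\|\Lambda_be_j-e_j\|$. So $\theta^\eta\notin\mathcal B$ for small $\eta$.

Taking the union over $b,j,n$ and using homogeneity, we see that generically every solution vanishes at all endogenous vertices. A square subsystem then gives $y=0$, and so $\Delta=0$. \qed

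\subsection{Proof of Theorem~\ref{thm:halt}}

A \emph{program} acts on two stacks, $\Lf$ and $\Rt$, over a finite alphabet $\Gamma$. It has finitely many labels, among them $\start$ and $\halt$. Each label other than $\halt$ carries one instruction. A \emph{push} puts a fixed symbol on a fixed stack and moves to a fixed label. A \emph{pop} at label $\ell$ removes the top symbol $a$ of a fixed stack and moves to a label $\ell_a$. The \emph{run} begins at $\start$ with empty stacks. We write $(\ell^t,\alpha^t,\beta^t)$ for its label, left stack and right stack at time $t$.

The next lemma makes a computation reversible by keeping its history, as in \citet{bennett73}.

\begin{lemma}\label{lem:program}
From a Turing machine one can compute a program with the following properties.
\begin{itemize}
\item[(i)] No instruction leads to $\start$. A target $\ell_a$ of a pop is entered only by popping $a$ at $\ell$. The pushes that lead to any given label act on the same stack and push distinct symbols.
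\item[(ii)] The run never pops an empty stack. It reaches $\halt$ if and only if the machine halts on a blank tape.
\item[(iii)] If the run is infinite, then $\sum_t\kappa^{|\alpha^t|+|\beta^t|}<\infty$ for every $0<\kappa<1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let the machine have a two-way infinite tape, an initial state $s_0$ and a single halting state $h$. Every other state has a transition for every tape symbol. By duplicating states, we may assume that all transitions into a state $s$ move the head in the same direction $\delta(s)\in\{\Lf,\Rt\}$, and that $\delta(s_0)=\Rt$. Write $\bar\delta(s)$ for the opposite direction.

Let $\mathcal T$ be the set of pairs $\tau=(s,x)$ of a state $s\neq h$ and a tape symbol. Let $\mathrm{next}(\tau)$ be the next state and $\mathrm{val}(\tau)$ the symbol written. Add a bottom marker $\#$, with $\mathrm{val}(\#)$ the blank. The \emph{live} symbols are the elements $\sigma$ of $\mathcal T\cup\{\#\}$, and each has a \emph{dead} copy $\bar\sigma$. Together they form $\Gamma$. Put $\halt=[h]$. For $s\ne h$ and $\tau\in\mathcal T$, the instructions are as follows.
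\begin{center}
\begin{tabular}{lll}
label & instruction & next label\\\hline
$\start$ & push $\#$ on $\Rt$ & $\start'$\\
$\start'$ & push $\#$ on $\Lf$ & $[s_0]$\\
$[s]$ & pop $a$ from $\delta(s)$ & $[s,a]$\\
$[s,a]$, $a$ dead & push $a$ on $\bar\delta(s)$ & $[s]$\\
$[s,\sigma]$, $\sigma\in\mathcal T$ & push $\bar\sigma$ on $\Lf$ & $\langle(s,\mathrm{val}(\sigma))\rangle$\\
$[s,\#]$ & push $\#$ on $\delta(s)$ & $[s,\#]'$\\
$[s,\#]'$ & push $\bar\#$ on $\Lf$ & $\langle(s,\mathrm{val}(\#))\rangle$\\
$\langle\tau\rangle$ & push $\tau$ on $\bar\delta(\mathrm{next}(\tau))$ & $[\mathrm{next}(\tau)]$
\end{tabular}
\end{center}
A label $[s]$ is entered by pushing on $\bar\delta(s)$ a dead symbol, an element of $\mathcal T$, or the initial marker. A label $\langle\tau\rangle$ is entered by pushing a dead symbol on $\Lf$. In both cases the symbol determines the previous label. Every other label has at most one way in. This proves (i).

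By induction, whenever the run is at $[s]$, each stack contains exactly one $\#$, at its bottom. After dead symbols are deleted, the values of the symbols above the markers spell the cells written so far, with the two stack tops adjacent. The cell under the head is the topmost live symbol of stack $\delta(s)$, where $\#$ stands for a new blank cell. The program moves dead symbols aside until it finds this cell, and then performs one step of the machine. This proves (ii).

After $k$ machine steps the stacks contain exactly $k$ dead symbols. The next step therefore takes at most $2k+4$ instructions, and during it the total height is at least $k+1$. Since $\sum_k(2k+4)\kappa^{k+1}<\infty$, (iii) follows.
\end{proof}

\paragraph{The system.}
Let $P=\{o\}\cup\{a',a'':a\in\Gamma\}$, and let $Q$ be a copy of $P$, marked with tildes. These vertices will have no parents, so their diagonal blocks of $\Omega$ are identities. Define
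\[
R_a=R_{oa'}R_{a'a''}R_{a''o}=-\Omega_{oa'}\Omega_{a'a''}\Omega_{a''o},
\]
and define $\tilde R_a$ in the same way in $Q$. For an operator $M$ of type $(\tilde o,o)$, put
\[
a\cdot_\Rt M=MR_a,\qquad a\cdot_\Lf M=\tilde R_a^*M .
\]
Left and right operations commute. Take an unknown $M_\ell$ of type $(\tilde o,o)$ for each label, and impose
\begin{align}
M_\ell&=\sum_{(\ell',a)}a\cdot_\delta M_{\ell'} &&\text{if $\ell$ is entered by pushes on stack $\delta$},\label{eq:push}\\
M_\ell&=\sum_{a\in\Gamma}a\cdot_\delta M_{\ell_a}&&\text{if $\ell$ pops stack $\delta$},\label{eq:pop}\\
M_\halt&=0.\label{eq:halt}
\end{align}
The sum in \eqref{eq:push} is over the labels $\ell'$ that lead to $\ell$, and $a$ is the symbol pushed at $\ell'$.

Equation \eqref{eq:halt} is a right equation with pivot $o$. In each of the other equations the symbols $a$ are distinct, by Lemma~\ref{lem:program}(i). We expand an equation $M=\sum_aM_aR_a$, using new unknowns, into the right equations
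\[
M_a'=M_aR_{oa'},\qquad M_a''=M_a'R_{a'a''},\qquad M=\sum_aM_a''R_{a''o}.
\]
Equations for the left stack are expanded in the same way. This gives a two-sided system $\Sys$. Let $G=G(\Sys)$, $X=o$ and $q=\tilde o$, and let $Y\in U$ be the vertex of the unknown $M_\start$. The only parent of $Y$ is $X$. We write $K_Y=\Delta_{YX}$.

\paragraph{The machine does not halt.}
Fix any $(\rho,B)\in\Theta(G)$ with $\Omega_{Yq}\ne0$. Choose $\kappa\in(0,1)$ with $\rho\ge1-\kappa$. For distinct treatments $v,v'$, the function $\rho_{vv'}-(1-\kappa)$ is nonnegative, and both of its marginals equal $\kappa$. For $f,g$ with mean zero, the Cauchy--Schwarz inequality gives
\[
|\langle f,\Omega_{vv'}g\rangle|=\Big|\iint f(x)g(x')\{\rho_{vv'}(x,x')-(1-\kappa)\}\,dx\,dx'\Big|\le\kappa\|f\|\|g\| .
\]
Also $\|\Omega_{vv'}g\|_\infty\le\|\Omega_{vv'}\|_\CC\|g\|$. Hence there is a constant $C$ such that any product of $n\ge0$ operators $R_a^*$, or of $n$ operators $\tilde R_a^*$, maps each $e_j$ to a continuous function with supremum norm at most $C\kappa^n$.

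Choose $j$ with $\Omega_{Yq}e_j\ne0$. For stacks $\alpha,\beta$, written with the top symbol first, define
\[
S[\emptyset,\emptyset]=e_j\otimes e_1,\qquad S[a\alpha,\beta]=a\cdot_\Lf S[\alpha,\beta],\qquad S[\alpha,a\beta]=a\cdot_\Rt S[\alpha,\beta].
\]
These operators have rank at most one, and $\|S[\alpha,\beta]\|_\CC\le C^2\kappa^{|\alpha|+|\beta|}$. By Lemma~\ref{lem:program}(iii), the series
\[
M_\ell=\sum_{t:\ \ell^t=\ell}S[\alpha^t,\beta^t]
\]
converge absolutely in $\CC$.

The run is infinite, so every time has a successor. If $\ell$ is entered by pushes, then $t\mapsto t+1$ is a bijection from the visits to its predecessors onto the visits to $\ell$. This gives \eqref{eq:push}. If $\ell$ is a pop, then $t\mapsto t+1$ is a bijection from the visits to $\ell$ onto the visits to the labels $\ell_a$. This gives \eqref{eq:pop}. The label $\halt$ is never visited, so \eqref{eq:halt} holds. The label $\start$ is visited once, so $M_\start=e_j\otimes e_1$.

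Together with the intermediate unknowns, this is a solution of $\Sys$ in $\CC$. Proposition~\ref{prop:equiv}(ii) gives a solution $\Delta$ of \eqref{eq:link}--\eqref{eq:check} with blocks in $\CC$ and
\[
K_Y=(\Omega_{Yq}e_j)\otimes e_1\ne0 .
\]
The equations are linear, so $B-\lambda\Delta$ is compatible for every $\lambda\in\R$. This proves (ii).

\paragraph{The machine halts.}
We first construct a dense set of $\theta\in\CC^G$ at which every bounded solution of \eqref{eq:link}--\eqref{eq:check} has $K_Y=0$. Call the following ordered pairs \emph{listed}:
\[
(o,a'),\ (a',a''),\ (a'',o)\ \text{ and their copies in $Q$};\qquad (q(u),u),\ u\in U;\qquad(p(w),w),\ w\in W.
\]
Each is a bidirected edge of $G$, and no pair is listed in both orders.

Start from any $\theta$ whose blocks are $N\times N$ matrices. Fix an injection $\iota:V\times\{1,2,\dots\}\to\{N+1,N+2,\dots\}$ and a number $\eta>0$. For each listed pair $(v,v')$, add
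\[
\eta\sum_{i\ge1}2^{-i}\,e_i\otimes e_{\iota(v,i)}
\]
to $\Omega_{vv'}$, and add its adjoint to $\Omega_{v'v}$. This operator has norm at most $2\eta$ in $\CC$, so the parameters obtained in this way are dense.

Let $D$ be the space of finite linear combinations of the $e_i$. All blocks map $D$ into $D$. Define linear maps $\lambda_v:D\to D$ by $\lambda_ve_i=\eta^{-1}2^ie_{\iota(v,i)}$. For every listed pair $(v,v')$ we have, on $D$,
\[
\Omega_{vv'}\lambda_v=I,\qquad \Omega_{vv'}\lambda_{v''}=0\quad\text{for }v''\ne v .
\]
So Condition~\ref{cond:onto} holds with every $D_s=D$. Moreover, $r_a=-\lambda_{a''}\lambda_{a'}\lambda_o$ satisfies
\begin{equation}\label{eq:dual}
R_ar_a=I,\qquad R_br_a=0\quad\text{for }b\ne a .
\end{equation}
The maps $\tilde r_a$, defined in the same way in $Q$, satisfy the same relations with the $\tilde R_b$.

Take a bounded solution of \eqref{eq:link}--\eqref{eq:check}, and let $m_\ell$ be the forms given by Proposition~\ref{prop:equiv}(iii). Eliminating the intermediate unknowns shows that these forms satisfy \eqref{eq:push}--\eqref{eq:halt}, where
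\[
(a\cdot_\Rt m)(x,y)=m(x,R_ay),\qquad(a\cdot_\Lf m)(x,y)=m(\tilde R_ax,y).
\]
Fix $x,y\in D$. Define $x[\emptyset]=x$, $x[a\alpha]=\tilde r_a\,x[\alpha]$, $y[\emptyset]=y$ and $y[a\beta]=r_a\,y[\beta]$. We claim that
\[
\mu_t=m_{\ell^t}\big(x[\alpha^t],\,y[\beta^t]\big)
\]
is constant along the run. Suppose that the run pushes $a$ on the right stack and moves from $\ell'$ to $\ell$. By \eqref{eq:dual}, only one term of \eqref{eq:push} survives, and
\[
m_\ell\big(x[\alpha],r_a\,y[\beta]\big)=m_{\ell'}\big(x[\alpha],y[\beta]\big).
\]
Suppose instead that it pops $a$ from the right stack at $\ell$. Then \eqref{eq:pop} and \eqref{eq:dual} give
\[
m_\ell\big(x[\alpha],r_a\,y[\beta]\big)=m_{\ell_a}\big(x[\alpha],y[\beta]\big).
\]
The left stack is symmetric, so the claim holds. The run reaches $\halt$, where $\mu_t=0$. Therefore $m_\start(x,y)=\mu_0=0$. By \eqref{eq:forms}, $\langle f,K_Yy\rangle=0$ for all $f,y\in D$, and so $K_Y=0$.

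Finally, for integers $i,j,n\ge1$, consider the set of $\theta$ for which \eqref{eq:link}--\eqref{eq:check} has a solution with all operator norms at most $n$ and $\langle e_i,K_Ye_j\rangle=1$. This set is closed, because a bounded sequence of operators has a subsequence that converges in the weak operator topology, while the coefficients converge in norm. It misses the dense set just constructed, so it is nowhere dense. Outside the union of these countably many sets, $B_{YX}$ is identified. This proves (i).

By the Baire category theorem, the conclusions of (i) and (ii) exclude each other. An algorithm for generic identifiability would therefore decide the halting problem. \qed

\subsection{Proof of Theorem~\ref{thm:dio}}

We multiply dimensions by means of the following lemma. It is a consequence of Kronecker's theory of matrix pencils \citep[Chapter XII]{gant59}, and we include a direct proof.

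\begin{lemma}\label{lem:pencil}
Let $z,y,x,t$ be positive integers. For $A_1,A_2\in\R^{z\times(z+y)}$ and $C_1,C_2\in\R^{x\times(x+t)}$, consider the equation $A_1MC_1=A_2MC_2$ in $M\in\R^{(z+y)\times x}$.
\begin{itemize}
\item[(i)] If $x/t>\lfloor z/y\rfloor$, there is a nonzero solution for all $A_1,A_2,C_1,C_2$.
\item[(ii)] If $x/t=z/y$ is an integer, then for some $A_1,A_2,C_1,C_2$ the only solution is zero.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A \emph{chain of degree $m$} is a nonzero tuple $(k_0,\dots,k_m)$ of vectors in $\R^{z+y}$ with
\[
A_1k_0=0,\qquad A_1k_j=A_2k_{j-1}\quad(1\le j\le m),\qquad A_2k_m=0 .
\]
These are $(m+2)z$ equations in $(m+1)(z+y)$ unknowns, so a chain exists for $m=\lfloor z/y\rfloor$. Take a chain of least degree $m$. Then $k_0\neq0$, since otherwise $k_0$ could be dropped.

We show that $k_0,\dots,k_m$ are linearly independent. Put $h_j=A_1k_j$ for $1\le j\le m$. Suppose that $h_l=\sum_{i=1}^{l-1}c_ih_{l-i}$ for some $1\le l\le m$, and set $\tilde k_j=k_j-\sum_{i=1}^jc_ik_{j-i}$ for $0\le j<l$. Then
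\[
A_2\tilde k_{j-1}=h_j-\sum_{i=1}^{j-1}c_ih_{j-i}\qquad(1\le j\le l).
\]
This equals $A_1\tilde k_j$ for $j<l$, and it is zero for $j=l$. Since $\tilde k_0=k_0\neq 0$, we have a chain of degree $l-1<m$, a contradiction. So the $h_j$ are independent. Applying $A_1$ to a linear relation among the $k_j$ shows that only the coefficient of $k_0$ can be nonzero, and it vanishes because $k_0\ne0$.

Next, choose row vectors $w_0,\dots,w_m\in\R^x$, not all zero, with $w_jC_1=w_{j-1}C_2$ for $1\le j\le m$. This is possible because $x>mt$ gives $(m+1)x>m(x+t)$. Then $M=\sum_jk_jw_j$ is nonzero, and
\[
A_1MC_1=\sum_{j=1}^mA_2k_{j-1}w_{j-1}C_2=A_2MC_2 .
\]

(ii) Let $k=x/t=z/y$. Suppose first that $y=t=1$, and take $A_1=C_1=[I_k\ \ 0]$ and $A_2=C_2=[0\ \ I_k]$. Index the rows of $M$ by $0,\dots,k$ and the columns by $0,\dots,k-1$, and append zero columns with indices $-1$ and $k$. The equation says that $M_{ij}=M_{i+1,j-1}$ for $0\le i<k$ and $0\le j\le k$. If $i+j<k$, this gives $M_{ij}=M_{i+j+1,-1}=0$. Otherwise it gives $M_{ij}=M_{i+j-k,k}=0$.

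In general, take block diagonal matrices with $y$ copies of each $A_i$ and $t$ copies of each $C_i$. The equation then splits into $yt$ copies of the one just treated.
\end{proof}

We assemble a two-sided system from gadgets. Each gadget has its own unknowns, while vertices may be shared. A gadget \emph{enforces} a relation among dimensions if the following two statements hold.
\begin{itemize}
\item When the relation fails, the gadget has a nonzero solution, whatever the dimensions of its private vertices, for every $\Omega$ with invertible diagonal blocks.
\item When the relation holds, the private dimensions can be chosen so that for almost every $\Omega$ the only solution is zero.
\end{itemize}
The coefficient matrix of a gadget is linear in $\Omega$. For the second statement it is therefore enough to find one symmetric $\Omega$, not necessarily positive definite, at which that matrix has full column rank. A union of gadgets with separate unknowns and private vertices enforces the conjunction of their relations.

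\paragraph{Sums.}
Let $P_1,P_2\subseteq P$ be disjoint and nonempty, and fix $q_0\in Q$. Take unknowns $M_p$ of type $(q_0,p)$ for $p\in P_1$, and the right equations $\sum_{p\in P_1}M_p\Omega_{pc}=0$ for $c\in P_2$. The block $\Omega_{P_1P_2}$ is unconstrained, so this enforces $\sum_{P_1}d_p\le\sum_{P_2}d_p$. Two such gadgets enforce equality. Left equations do the same within $Q$.

\paragraph{Pencils.}
Let $q,\hat q\in Q$ be distinct, and let $p,\hat p\in P$ be distinct. Add private vertices $q^\circ\in Q$ and $p^\circ\in P$, and put
\[
A_1=R_{q\hat q}^*,\qquad A_2=R_{q^\circ\hat q}^*R_{qq^\circ}^*,\qquad C_1=R_{p\hat p},\qquad C_2=R_{pp^\circ}R_{p^\circ\hat p}.
\]
Take an unknown $M$ of type $(q,p)$. Build $A_1MC_1$ and $A_2MC_2$ one factor at a time, with a new unknown and one equation for each partial product. Use the same unknown for the two final products. Call this system $\mathrm{Pen}(q,\hat q;p,\hat p)$. Its solutions correspond bijectively to the matrices $M$ with $A_1MC_1=A_2MC_2$. If $d_{q^\circ}=d_q$ and $d_{p^\circ}=d_p$, then every quadruple $(A_1,A_2,C_1,C_2)$ arises from a symmetric $\Omega$ with identity diagonal blocks.

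\paragraph{Ratios.}
Let $q\neq q'$ lie in $Q$ and $p\ne p'$ lie in $P$. Write $(z,y,x,t)=(d_q,d_{q'},d_p,d_{p'})$. Add private vertices $q^+\in Q$ and $p^+\in P$, and sum gadgets for $d_{q^+}=z+y$ and $d_{p^+}=x+t$. Add also $\mathrm{Pen}(q^+,q;p,p^+)$ and $\mathrm{Pen}(q,q^+;p^+,p)$. We claim that this enforces
\begin{equation}\label{eq:ratio}
d_q/d_{q'}=d_p/d_{p'}\in\{1,2,\dots\}.
\end{equation}
Suppose that at some $\Omega$ with invertible diagonal blocks the only solution is zero. Then the two sum relations hold. Lemma~\ref{lem:pencil}(i) applies to the first pencil, and after transposition to the second. It gives
\[
x/t\le\lfloor z/y\rfloor\le z/y\le\lfloor x/t\rfloor\le x/t ,
\]
which is \eqref{eq:ratio}. Conversely, under \eqref{eq:ratio}, Lemma~\ref{lem:pencil}(ii) provides a point of full column rank for each pencil.

\paragraph{The Diophantine system.}
Take vertices $p_0,\dots,p_n\in P$ and $q_0,\dots,q_n\in Q$. For each $i\ge1$, a ratio gadget enforces that
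\[
x_i:=d_{p_i}/d_{p_0}=d_{q_i}/d_{q_0}
\]
is a positive integer. An equation $x_i=1$ or $x_i+x_j=x_k$ is enforced by sum gadgets in $P$. An equation $x_ix_j=x_k$ is enforced by the ratio gadget for $d_{q_i}/d_{q_0}=d_{p_k}/d_{p_j}$. The union $\Sys_0$ of these gadgets has a nonzero solution whenever $(d_{p_i}/d_{p_0})_i$ does not solve $\Dio$. If $x$ solves $\Dio$, take $d_{p_0}=d_{q_0}=1$, $d_{p_i}=d_{q_i}=x_i$, and suitable private dimensions. Then $\Sys_0$ has only the zero solution for almost every $\Omega$.

\paragraph{A single effect.}
Add vertices $X\in P$ and $q_*\in Q$, and a vertex $o_i\in P$ for each unknown $M_i$ of $\Sys_0$. Add new unknowns with the equations
\[
M_i'=M_iR_{p(i)o_i},\qquad M_i''=R_{q(i)q_*}^*M_i',\qquad T=\sum_iM_i''R_{o_iX}.
\]
Call the result $\Sys$. Every solution of $\Sys_0$ extends uniquely to $\Sys$. Let $G=G(\Sys)$, and let $Y\in U$ be the vertex of the unknown $T$.

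For (i), take the dimensions above. Give $X$, $q_*$ and the $o_i$ dimension one, and put $d_u=d_{q(u)}$ and $d_w=d_{p(w)}$. In particular $d_Y=1$. For almost every $\Omega$, the system $\Sys$ has only the zero solution, and the square blocks $\Omega_{q(u)u}$ and $\Omega_{p(w)w}$ are invertible. Condition~\ref{cond:onto} then holds with $D_s=\HH_s$. The forms of Proposition~\ref{prop:equiv}(iii) are matrices that solve $\Sys$, so they vanish. By \eqref{eq:forms}, $\Delta=0$.

For (ii), fix all entries of $\Omega$ except the off-diagonal blocks that involve $q_*$ or some $o_i$. The fixed entries include all coefficients of $\Sys_0$, so we may fix a nonzero solution $(M_i)$ of $\Sys_0$. Proposition~\ref{prop:equiv}(ii) gives a compatible change with
\[
\Delta_{YX}=\Omega_{q_*Y}^*\sum_iR_{q(i)q_*}^*\,M_i\,R_{p(i)o_i}R_{o_iX}.
\]
This is a polynomial in the remaining blocks, and it is not identically zero. To see this, choose $i$ with $M_i\ne0$, set $\Omega_{o_jX}=0$ for $j\ne i$, and take the four factors around $M_i$ to be rank-one matrices that select a nonzero entry of $M_i$. By Fubini's theorem, the semialgebraic set of parameters at which $B_{YX}$ is identified has measure zero. The compatible changes form a linear space, so outside this set the compatible values contain a line. \qed

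\subsection{Proof of Theorem~\ref{thm:anchor}}

Let $\Sys$ and $G=G(\Sys)$ be as in the previous proof. The factors are the vertices of $G$. Let $\mathcal L_1$ consist of $P\times P$, $Q\times Q$, the diagonal pairs $(s,s)$, and the pairs $(q(u),u)$ and $(p(w),w)$. Let $\mathcal L_2=\{(t,s):s\to t\}$, and let $\mathcal L_3$ be the set of bidirected edges. All sufficiently small first stages $E$ occur, since we may take
\[
\Pr(X_s=x\mid Z)=\frac1{d_s+1}\Big\{1+\phi_s(x)^\top\sum_tE_{st}\phi_t(Z_t)\Big\}.
\]

Two choices of $(F,N)$ represent the same law exactly when the difference of their two sums in \eqref{eq:second} has conditional mean zero given $Z$. Write $K_{ui}$ for the difference in $F_{u,p(i)}$, and $L_{wi}^\top$ for the difference in $F_{w,q(i)}$. By \eqref{eq:first}, these differences contribute
\[
\sum_{u\in U}\sum_{i\in J_u}\sum_t\phi_u(Z_u)^\top K_{ui}E_{p(i)t}\,\phi_t(Z_t)+\sum_{w\in W}\sum_{i\in J_w}\sum_t\phi_t(Z_t)^\top E_{q(i)t}^\top L_{wi}\,\phi_w(Z_w)
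\]
to the conditional mean, where $E_{st}=0$ outside $\mathcal L_1$. Every nonzero term involves two distinct anchors, and the products of the coordinates of $\phi_s(Z_s)$ and $\phi_t(Z_t)$ over distinct pairs $\{s,t\}$ are orthonormal.

Terms for pairs in $\mathcal L_3$ can be cancelled by changing $N$. Pairs of kinds (a) and (b) do not occur. The terms for pairs of kinds (c) and (d) vanish exactly when \eqref{eq:link}--\eqref{eq:check} hold with $E$ in place of $\Omega$. Hence $F$ is identified if and only if these equations have only the zero solution.

Parts (ii) and (iii) of Proposition~\ref{prop:equiv}, and the analysis of $\Sys$ in the previous proof, use neither symmetry nor positivity of $\Omega$. They need only invertible diagonal blocks, which almost every $E$ has. The points of full column rank found there are also admissible arrays $E$. So if $\Dio$ has a solution, then at the corresponding dimensions only the zero solution exists for almost every $E$. This proves (i).

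If $\Dio$ has no solution, then at all dimensions there is a nonzero solution for almost every $E$. Failure of full column rank is a closed condition, so there is a nonzero solution for every $E$. This proves (ii). \qed

\end{document}
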